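# Exact Worst-Case Parameter Thresholds for the Two-Step Two-Sweep Modulus-Based Method for Linear Complementarity Problems of $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step two-sweep modulus-based matrix splitting (TSTM) method is known to converge for an $H_+$-matrix $A=D-B$, $D=\operatorname{diag}(A)$, and two $H$-compatible splittings when its parameter matrix satisfies $\Omega\ge D$. We determine how far this condition can be relaxed. Let $\varrho=\rho(D^{-1}|B|)$. For arbitrary $H$-compatible splittings, $\Omega\ge\varrho D$ gives global linear convergence. If these splittings also preserve the diagonal, as in the Gauss–Seidel case, it suffices that $\Omega\ge\omega D$ with $\omega>\max\{\varrho^2,\frac12(\sqrt{(1+\varrho)(1+5\varrho)}-1-\varrho)\}$. Both bounds are optimal in the worst case. The Jacobi version with $\Omega=\omega D$ converges for all $H_+$-matrices if and only if $\omega\ge0.81448\ldots$, the positive root of an explicit quintic.

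**AMS subject classifications:** 65F10, 90C33

**Key words:** Linear complementarity problem, modulus-based method, two-step, two-sweep, $H_+$-matrix, convergence.

## 1. Introduction

Many models in optimization, economics and mechanics lead to the linear complementarity problem LCP$(q,A)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1.1}$$

In 1981, van Bokhoven [10] solved (1.1) through a fixed-point equation containing an absolute value. In 2010, Bai [1] combined this idea with a splitting of $A$ and a positive diagonal parameter matrix $\Omega$. Zhang [15] gave a two-step version in 2011. Wu and Li [12] gave a two-sweep version in 2016, to which Peng, Wang and Li [8] added relaxation. A recent survey is [5].

In 2022, Bashirizadeh and Hajarian [2] merged the two versions into the TSTM method and a variant called TM II. Their main result [2, Theorem 4.1] states that TSTM converges when $A$ is an $H_+$-matrix, both splittings are $H$-compatible, and $\Omega\ge D=\operatorname{diag}(A)$.

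Smaller parameters have been admitted for related methods: see Zheng and Vong [16] for the two-step method, Li, Wang and Liu [7] for a two-sweep method, and [2, Theorem 4.5] for TM II. These results bound the error, step by step, with nonnegative matrices. Write $A=D-B$ and $\varrho=\rho(D^{-1}|B|)$. For $H$-compatible splittings and $\Omega=\omega D$, their conditions require $\omega>\varrho$.

In this article we go past that bound and find the exact limits for TSTM. For $H_+$-matrices and $H$-compatible splittings $A=M_1-N_1=M_2-N_2$, we prove global linear convergence under each of the following conditions.

- $\Omega\ge\varrho D$ (Theorem 4.1).
- $\operatorname{diag}(M_1)=\operatorname{diag}(M_2)=D$ and $\Omega\ge\omega D$ with $\omega>\omega_*(\varrho)$ (Theorem 4.2), where
$$\omega_*(\varrho)=\max\Big\{\varrho^2,\ \tfrac12\Big(\sqrt{(1+\varrho)(1+5\varrho)}-1-\varrho\Big)\Big\}.\tag{1.2}$$
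Note that $\omega_*(\varrho)<\varrho$ for $0<\varrho<1$.
- $M_1=M_2=D$ and $\Omega=\omega D$ with $\omega\ge\omega_J$, whatever the value of $\varrho$ (Theorem 4.3). Here $\omega_J=0.81448\ldots$ is the unique positive root of
$$\pi(\omega)=\omega^5+6\omega^4+13\omega^3+8\omega^2-9\omega-8.\tag{1.3}$$

Each threshold is optimal over the corresponding class of problems.

The proofs estimate the whole error history of each component in $\ell^2$. This is the small-gain viewpoint of Zames [13], and Theorem 4.3 also uses a multiplier of the type introduced by Zames and Falb [14]. Lessard, Recht and Packard [6] applied such tools to optimization algorithms. The use of one norm for a family of operators, as in Lemma 4.1, goes back to Rota and Strang [9].

Section 2 collects standard facts. Section 3 recalls the method and derives its error equations. Section 4 proves convergence, Section 5 proves optimality by explicit examples, and Section 6 concludes.

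## 2. Preliminaries

Absolute values and inequalities are taken entrywise. Write $A=(a_{ij})=D-B=D-B_L-B_U$, where $B=(b_{ij})$ has strictly lower and upper triangular parts $B_L$ and $B_U$. The comparison matrix is $\langle A\rangle=|D|-|B|$. We use the following notions [3, 4].

- $A$ is an $H_+$-matrix if all $a_{ii}>0$ and $\varrho(A):=\rho(D^{-1}|B|)<1$. Then $|A^{-1}|\le\langle A\rangle^{-1}$, and LCP$(q,A)$ has a unique solution $z^*$ for every $q$.
- A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

Throughout, $\Omega$ is a positive diagonal matrix and $\gamma>0$.

**Lemma 2.1** ([1]). If $z^*$ solves LCP$(q,A)$, then $x^*=\frac\gamma2\big(z^*-\Omega^{-1}(Az^*+q)\big)$ satisfies $z^*=(|x^*|+x^*)/\gamma$ and, for every splitting $A=M-N$,
$$(\Omega+M)x^*=Nx^*+(\Omega-A)|x^*|-\gamma q.$$

**Lemma 2.2.** Let $A$ be an $H_+$-matrix, $r>\varrho(A)$ and $p\in\{2,\infty\}$. There is a positive diagonal matrix $W$ with $\|W^{-1}D^{-1}BW\|_p\le r$.

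**Proof.** Take a positive matrix $J\ge D^{-1}|B|$ with $\rho(J)\le r$, and let $\xi,\eta$ be its right and left Perron vectors. For $p=\infty$, use $W=\operatorname{diag}(\xi_i)$. For $p=2$, use $W=\operatorname{diag}(\sqrt{\xi_i/\eta_i})$. Then $W^{-1}JW$ and its transpose share the positive eigenvector $(\sqrt{\xi_i\eta_i})$, so $\|W^{-1}JW\|_2=\rho(J)$. $\square$

**Lemma 2.3.** An $H$-compatible splitting of an $H_+$-matrix has the form
$$m_{ii}=(1+\tau_i)a_{ii},\qquad m_{ij}=\theta_{ij}a_{ij}\ \ (i\ne j),\qquad \tau_i\ge0,\quad 0\le\theta_{ij}\le1.$$
The matrix $\Omega+M$ is nonsingular. If $W$ is positive diagonal and $\|W^{-1}D^{-1}BW\|_\infty<1$, then $\|W^{-1}(\Omega+M)^{-1}NW\|_\infty<1$.

**Proof.** The form follows by comparing entries in $A=M-N$ and $\langle A\rangle=\langle M\rangle-|N|$. Let $w=W(1,\dots,1)^T$. Then $\langle A\rangle w>0$, so $(\Omega+\langle M\rangle)w>|N|w$. Hence $\Omega+M$ is an $H_+$-matrix and $|(\Omega+M)^{-1}N|w<w$. $\square$

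**Lemma 2.4** ([11]). If $\|T\|_2\le R$ and $F$ is a rational function without poles in $|p|\le R$, then $\|F(T)\|_2\le\max_{|p|\le R}|F(p)|$.

## 3. The TSTM method and its error equations

**Method 3.1** (The TSTM method [2]). Let $A=M_1-N_1=M_2-N_2$.

1. Choose $x^{(0)},x^{(1)}\in\mathbb R^n$ and put $k=1$.
2. Solve
$$\begin{aligned}(\Omega+M_2)x^{(k+\frac12)}&=N_2x^{(k)}+(\Omega-A)|x^{(k-1)}|-\gamma q,\\(\Omega+M_1)x^{(k+1)}&=N_1x^{(k+\frac12)}+(\Omega-A)|x^{(k)}|-\gamma q.\end{aligned}$$
3. Put $z^{(k+1)}=(|x^{(k+1)}|+x^{(k+1)})/\gamma$, increase $k$ by one and return to Step 2.

The choice $M_1=M_2=D$ gives the Jacobi version (TSTMJ). The choice $M_1=D-B_L$, $M_2=D-B_U$ gives the Gauss–Seidel version (TSTMGS).

Put $e^{(k)}=x^{(k)}-x^*$ and $f^{(k)}=|x^{(k)}|-|x^*|$, so that $|f^{(k)}|\le|e^{(k)}|$. By Lemma 2.1, for $k\ge1$,

$$\begin{aligned}(\Omega+M_2)e^{(k+\frac12)}&=N_2e^{(k)}+(\Omega-A)f^{(k-1)},\\(\Omega+M_1)e^{(k+1)}&=N_1e^{(k+\frac12)}+(\Omega-A)f^{(k)}.\end{aligned}\tag{3.1}$$

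Let $E_0=\|e^{(0)}\|_2+\|e^{(1)}\|_2$. The letter $C$ denotes constants independent of $q$, of the initial vectors and of the horizon $L$ below. We say that the method *converges linearly* if there is $\lambda<1$ with $\|e^{(k)}\|_2\le C\lambda^kE_0$ for all $q$ and all initial vectors. Then $z^{(k)}\to z^*$ at the same rate.

**Lemma 3.1.** If $\sum_{k=0}^L\|e^{(k)}\|_2^2\le CE_0^2$ for all $L$, all $q$ and all initial vectors, then Method 3.1 converges linearly.

**Proof.** Let $R_k=\sum_{j\ge k}\|e^{(j)}\|_2^2$. Restarting from $x^{(k)},x^{(k+1)}$ gives $R_k\le2C(R_k-R_{k+2})$. Hence $R_{k+2}\le(1-\frac1{2C})R_k$. $\square$

Let $\mathcal H$ be the real Hilbert space $\ell^2(\mathbb Z)$, with norm $\|\cdot\|$ and isometric shift $(Sy)_k=y_{k-1}$. Suppose that $A$ is an $H_+$-matrix and that both splittings are $H$-compatible. Denote their parameters from Lemma 2.3 by $\tau_i^{(l)},\theta_{ij}^{(l)}$, $l=1,2$. Fix $r\in(\varrho(A),1)$ and take $W=\operatorname{diag}(w_i)$ from Lemma 2.2 with $p=\infty$. Put
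$$t_i=\frac{\Omega_{ii}}{a_{ii}},\qquad\beta_{ij}=\frac{b_{ij}w_j}{a_{ii}w_i},\qquad\text{so that}\quad\sum_j|\beta_{ij}|\le r.$$

Fix $L\ge1$ and run (3.1) with $f^{(k)}$ replaced by zero for $k>L$. This leaves $e^{(0)},\dots,e^{(L)}$ unchanged, and the modified errors decay geometrically by Lemma 2.3. Setting undefined terms to zero, we obtain elements
$$y_i=\big(e_i^{(k+1)}/w_i\big)_k,\qquad h_i=\big(e_i^{(k+\frac12)}/w_i\big)_k,\qquad f_i=\big(f_i^{(k)}/w_i\big)_k$$
of $\mathcal H$ with $\|f_i\|\le\|y_i\|$. Define

$$\begin{aligned}u_i&=(1+t_i+\tau_i^{(2)})h_i-\tau_i^{(2)}Sy_i+(1-t_i)Sf_i,\\v_i&=(1+t_i+\tau_i^{(1)})y_i-\tau_i^{(1)}h_i+(1-t_i)f_i.\end{aligned}\tag{3.2}$$

Row $i$ of (3.1), divided by $a_{ii}w_i$, reads

$$(u_i,v_i)=\sum_j\beta_{ij}\Big(\theta^{(2)}_{ij}h_j+(1-\theta^{(2)}_{ij})Sy_j+Sf_j,\ \ \theta^{(1)}_{ij}y_j+(1-\theta^{(1)}_{ij})h_j+f_j\Big)+\xi_i.\tag{3.3}$$

The remainder $\xi_i\in\mathcal H^2$ is supported on $k\in\{-1,0\}$ and has norm at most $CE_0$. The $j$th pair in the sum is a convex combination of

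$$\begin{aligned}O_1&=(S(y+f),\,y+f),&O_2&=(h+Sf,\,h+f),\\O_3&=(S(y+f),\,h+f),&O_4&=(h+Sf,\,y+f),\end{aligned}\tag{3.4}$$

evaluated at $(h,y,f)=(h_j,y_j,f_j)$. By Lemma 3.1, linear convergence follows once $\max_i\|y_i\|\le CE_0$.

## 4. Convergence results

This section treats, in turn, general $H$-compatible splittings, those that preserve the diagonal, and the Jacobi splitting.

**Theorem 4.1.** Let $A$ be an $H_+$-matrix, let $A=M_1-N_1=M_2-N_2$ be $H$-compatible splittings, and let $\Omega\ge\omega D$ with $0<\omega<1$. Put $\Lambda=\max_{i,l}(\Omega+M_l)_{ii}/a_{ii}$. If
$$\varrho(A)<\omega+\frac{\omega^2(1-\omega)^2}{200\Lambda^3},$$
then Method 3.1 converges linearly. In particular, it converges linearly whenever $\Omega\ge\varrho(A)D$.

**Proof.** Put $\delta=\big(\frac{1-\omega}{5\Lambda}\big)^2$, $\delta'=\frac{\omega\delta}{2\Lambda}$ and $\varepsilon=\frac{\omega\delta'}4$. By hypothesis we may take $r=\omega+\varepsilon$ in Section 3.

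Let $m=\max_i\max\{\|y_i\|,\|h_i\|\}$. It suffices to show that $\varepsilon m\le\max_i\|\xi_i\|$. Suppose otherwise, and scale so that $m=1$.

Each line of (3.2) has the form
$$g=(1+t+\tau)a-\tau a'+(1-t)b,\qquad\|a\|,\|a'\|,\|b\|\le1.$$
Since $1+t-|1-t|\ge2\omega$, the triangle inequality gives

$$\Lambda(1-\|a\|)\ge2\omega-\|g\|.\tag{4.1}$$

Suppose that $\|a+b\|\ge2-\delta$. Then $\|a\|\ge1-\delta$, and the parallelogram law gives $\|a-b\|\le2\sqrt\delta$. From $g=(2+\tau)a-\tau a'-(1-t)(a-b)$ we then get $\|g\|\ge2-4\Lambda\sqrt\delta>1+\omega$.

However, (3.3) gives $\|u_i\|,\|v_i\|\le2\omega+3\varepsilon\le1+\omega$. Therefore $\|h_i+Sf_i\|<2-\delta$ and $\|y_i+f_i\|<2-\delta$ for every $i$.

Now (3.3) yields $\|u_i\|\le\omega(2-\delta)+3\varepsilon\le2\omega-\omega\delta/2$, so $\|h_i\|\le1-\delta'$ by (4.1). Using (3.3) once more, $\|v_i\|\le\omega(2-\delta')+3\varepsilon<2\omega$, so $\|y_i\|<1$ by (4.1). This contradicts $m=1$. $\square$

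From now on, for $0<\omega\le1$, put
$$c=\frac1{1+\omega},\qquad K=c\begin{bmatrix}1&1\\1&-1/\omega\end{bmatrix},\qquad g=\|K\|_2,\qquad G=\max\{\omega^{-1/2},g\}.$$
For $\omega<1$, the eigenvalues of $K$ are $-g$ and a number in $(0,g)$, and $\omega(1+\omega)g^2-(1-\omega)g-1=0$. Thus $\varrho g<1$ is equivalent to $\omega^2+(1+\varrho)\omega>\varrho(1+\varrho)$, and

$$\varrho G<1\iff\omega>\omega_*(\varrho).\tag{4.2}$$

**Lemma 4.1.** Let $0<\omega<1$. There is an equivalent norm $\mathcal N$ on $\mathcal H^2$ with the following property. If $t\ge\omega$, $h,y,f\in\mathcal H$, $\|f\|\le\|y\|$, and
$$u=(1+t)h+(1-t)Sf,\qquad v=(1+t)y+(1-t)f,$$
then the pairs (3.4) satisfy $\mathcal N(O_j)\le G\,\mathcal N(u,v)$ for $j=1,\dots,4$.

**Proof.** Assume first that $t\le1$. Write $U=\|u\|$, $V=\|v\|$, $P=\|y+f\|$ and $Y=2\|y\|$, so that $P\le Y$. Expanding $V^2$ gives

$$\begin{aligned}V^2&=(1-t^2)P^2+2t(1+t)\|y\|^2-2t(1-t)\|f\|^2\\&\ge(1-t^2)P^2+t^2Y^2\ge(1-\omega^2)P^2+\omega^2Y^2.\end{aligned}\tag{4.3}$$

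In particular, $P\le V$ and $tY\le V$. Moreover,
$$(1+t)O_2=\big(u+2tSf,\ u+(1+t)f-(1-t)Sf\big),$$
and hence

$$\|h+Sf\|\le c(U+tY),\qquad\|h+f\|\le c(U+Y).\tag{4.4}$$

For $\alpha>0$ let $|(u,v)|_\alpha^2=\alpha U^2+V^2$. We use the same symbol for the induced norm of a $2\times2$ matrix. Let $K_0$ be the $2\times2$ matrix with all entries equal to $c$. We claim that

$$|O_2|_\alpha\le\max\{|K_0|_\alpha,|K|_\alpha\}\,|(u,v)|_\alpha.\tag{4.5}$$

Indeed, $p=t(Sf+f)$ and $p'=t(Sf-f)$ are orthogonal, and $\|p\|^2+\|p'\|^2\le V^2$. Write $u=u_0+u'$, where $u'$ is a multiple of $p'$ and $u_0\perp p'$. Then
$$(1+t)O_2=(u_0+p,\,u_0+p)+(u'+p',\,u'-p'/t),$$
and the two summands are orthogonal. The first is $c^{-1}K_0$ applied to $(u_0,p)$. The second is a convex combination of $c^{-1}K_0$ and $c^{-1}K$ applied to $(u',p')$. Since $1+t\ge c^{-1}$, (4.5) follows.

**Case I: $\omega^2+\omega\ge1$.** Define
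$$\mathcal N(u,v)=\max\Big\{V,\ \frac{|(u,v)|_\omega}{\sqrt{\omega(1+\omega)}}\Big\}.$$
By homogeneity, assume that $V\le1$ and $\omega U^2+V^2\le\omega(1+\omega)$. It suffices to show that the second component of each $O_j$ has norm at most $\omega^{-1/2}$, and that $|O_j|_\omega^2\le1+\omega$.

The Cauchy–Schwarz inequality gives $U+V\le1+\omega$ and $\omega U+V\le(1+\omega)\sqrt\omega$. By (4.3) and (4.4),
$$P\le1,\qquad\|h+Sf\|\le1,\qquad\|h+f\|\le\omega^{-1/2}.$$
This settles all second components, as well as $O_1$ and $O_4$.

For $O_2$ we use (4.5) with $\alpha=\omega$. We have $|K_0|_\omega^2=1/\omega$. Also $|K|_\omega^2\le1/\omega$, because
$$\tfrac1\omega|(a,b)|_\omega^2-|K(a,b)^T|_\omega^2=c\Big[\omega a^2+\tfrac{2(1-\omega)}\omega ab+\tfrac{2\omega-1}{\omega^2}b^2\Big]$$
is positive semidefinite when $\omega^2+\omega\ge1$. Hence $|O_2|_\omega^2\le1+\omega$.

For $O_3$, the Cauchy–Schwarz inequality and (4.3) give
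$$c^2(U+Y)^2\le c\Big(\frac{U^2}\omega+Y^2\Big)\le\frac1\omega-\frac{1-\omega}{\omega^2}P^2.$$
Thus $|O_3|_\omega^2\le\frac1\omega+\big(\omega-\frac{1-\omega}{\omega^2}\big)P^2$. The right side is affine in $P^2$ and is at most $1+\omega$ at both $P=0$ and $P=1$.

**Case II: $\omega^2+\omega<1$.** Define
$$\mathcal N(p)=\inf\big\{|p_0|_1+G\|v_1\|+G\|v_2\|:\ p=p_0+(Sv_1,v_1)+(v_2,v_2)\big\}.$$
This is a norm, with $|p|_1/\sqrt2\le\mathcal N(p)\le|p|_1$.

Choose a linear contraction $Q$ on $\mathcal H$ with $Qy=f$. The operator $(1+t)I+(1-t)Q$ is invertible. With $Q$ fixed, every $(u,v)\in\mathcal H^2$ therefore determines, linearly, a triple $(h,y,Qy)$ satisfying the hypotheses. So it suffices to prove:

(a) $\mathcal N(O_j)\le G|(u,v)|_1$ for all $(u,v)$;

(b) $\mathcal N(O_j)\le G^2V$ if $u=Sv$ or $u=v$.

For (a), we have $\mathcal N(O_1)\le GP\le GV$. The bound for $O_2$ follows from (4.5), since $|K|_1=g$ and $|K_0|_1=2c\le\omega^{-1/2}$. The second row of $K$ shows that $c^2(1+\omega^{-2})\le G^2$, and in the present case $G^2(1-\omega^2)\ge1$. Hence, for $j=3,4$,
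$$|O_j|_1^2\le P^2+c^2(U+Y)^2\le G^2\big[(1-\omega^2)P^2+U^2+\omega^2Y^2\big]\le G^2(U^2+V^2).$$

If $\omega\le\frac12$, then $G\ge\sqrt2$ and (b) follows from (a). Let $\omega>\frac12$ and put $\kappa=\frac{1-t}{1+t}\le\frac13$. We show that

$$|O_j|_1^2\le Y^2+(1+\kappa)^2P^2.\tag{4.6}$$

This implies (b). Indeed, $(1+\kappa)^2\le1/t\le(1-\omega^2)/\omega^2$, so (4.3) gives $|O_j|_1\le V/\omega\le G^2V$.

If $u=Sv$, then $h=Sy$. Each $O_j$ has a first component of norm $P$ and a second of norm at most $Y$, so (4.6) holds.

If $u=v$, then $h=y+\kappa(f-Sf)$. Thus $\|h+Sf\|\le Y$, which settles $O_1$ and $O_4$. For the other two pairs,
$$|O_3|_1^2\le P^2+(P+\kappa Y)^2\le(2+\kappa)P^2+\kappa(1+\kappa)Y^2,$$
$$\begin{aligned}|O_2|_1^2&=(1+2\kappa)P^2+(1-2\kappa)\|y+Sf\|^2+2\kappa^2\|f-Sf\|^2\\&\le(1+2\kappa)P^2+(1-2\kappa+2\kappa^2)Y^2.\end{aligned}$$
In both bounds the coefficient of $Y^2$ is at most $1$, and the two coefficients sum to at most $1+(1+\kappa)^2$. Since $P\le Y$, (4.6) follows.

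It remains to treat $t>1$. Both norms constructed above satisfy
$$\|v\|\le\mathcal N(u,v),\qquad\mathcal N(Sv,v)\le G\|v\|,\qquad\mathcal N(v,v)\le G\|v\|.$$
With $\lambda=\frac{t-1}{t+1}$ we have
$$(h,y,f)=(1-\lambda)(u/2,\,v/2,\,f)+\lambda(Sf,\,f,\,f),$$
so $\|f\|\le\|y\|$ forces $\|f\|\le\|v\|/2$. The first triple satisfies the hypotheses with $t=1$ and the same $(u,v)$. For the second triple, each $O_j$ equals $2(Sf,f)$ or $(Sf,f)+(Sf,Sf)$. Its norm is thus at most $2G\|f\|\le G\,\mathcal N(u,v)$. Convexity of $\mathcal N$ completes the proof. $\square$

**Theorem 4.2.** Let $A$ be an $H_+$-matrix, and let $A=M_1-N_1=M_2-N_2$ be $H$-compatible splittings with $\operatorname{diag}(M_1)=\operatorname{diag}(M_2)=D$. If $\Omega\ge\omega D$ for some $\omega>\omega_*(\varrho(A))$, then Method 3.1 converges linearly. This applies in particular to TSTMGS.

**Proof.** We may assume that $\omega<1$. By (4.2), we can choose $r>\varrho(A)$ with $rG<1$. All $\tau_i^{(l)}$ vanish, so (3.3) and Lemma 4.1 give
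$$\max_i\mathcal N(u_i,v_i)\le rG\max_i\mathcal N(u_i,v_i)+CE_0.$$
Hence $2\omega\|y_i\|\le\|v_i\|\le CE_0/(1-rG)$, and Lemma 3.1 applies. $\square$

Both thresholds above tend to $1$ as $\varrho\to1$. We now show that the Jacobi version behaves differently. Put
$$\kappa=\frac{1-\omega}{1+\omega},\qquad s=\omega+2,\qquad\nu=\frac{\omega^2+2\omega-1}{s},\qquad\Phi(\zeta,p)=\frac{\zeta(p-\kappa)(1+p\zeta)}{1-p^2\zeta}.$$
The polynomial (1.3) enters through the identity

$$\omega s^2\nu^2-2(2-\omega^2)\nu+\omega^2s-2=\omega\pi(\omega)/s.\tag{4.7}$$

Let $\mu\approx0.12601$ be the value of $\frac12\big(\nu-\frac{2-\omega^2}{\omega s^2}\big)$ at $\omega=\omega_J\approx0.814490$, where $\nu\approx0.459186$. For $|\zeta|=1$ define
$$m(\zeta)=1+\mu-\mu\bar\zeta,\qquad\chi(\zeta)=\frac{\operatorname{Im}m(\zeta)}{\operatorname{Re}m(\zeta)}.$$

**Lemma 4.2.** If $\omega_J\le\omega\le1$, $|\zeta|=1$ and $|p|=c$, then
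$$|\Phi(\zeta,p)-i\chi(\zeta)|^2\le1+\chi(\zeta)^2.$$

**Proof.** Write $\zeta=e^{2i\psi}$ and $p=ce^{i(\phi-\psi)}$. Put
$$a=\sin\phi,\qquad b=\sin\psi,\qquad\sigma=b^2,\qquad X=\cos\phi\cos\psi.$$
Then $|X|\le\sqrt{1-\sigma}$ and $X\le X_0:=1-(a^2+\sigma)/2$. Expanding $|1-p^2\zeta|^2-|p-\kappa|^2|1+p\zeta|^2$ and $\operatorname{Im}\big[(p-\kappa)(1+p\zeta)(\zeta-\bar p^2)\big]$ gives, for every $\omega\in(0,1]$,

$$1-|\Phi|^2=\frac{4c^4\Delta}{|1-p^2\zeta|^2},\qquad\sin\psi\cos\psi\,\operatorname{Im}\Phi=\frac{c^4\Theta}{|1-p^2\zeta|^2},\tag{4.8}$$

where
$$\Delta=\omega^3(1-X)+2\omega(1+\omega)a^2+(2-\omega^2)ab-(1-\omega^2)\sigma,$$
$$\begin{aligned}\Theta={}&(1-\sigma)\big[(\omega s+2)(2\omega+4(1-\omega)\sigma)ab+2\omega^3s\sigma-8(1+\omega)a^2\sigma\big]\\&+X\big[\omega s(4\omega-2+4(1-\omega)\sigma)\sigma+4\omega(1+\omega)(1-2\sigma)ab\big].\end{aligned}$$
Since $m=1+2\mu\sigma+2i\mu\sin\psi\cos\psi$, the assertion is equivalent to
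$$\Psi:=(1+2\mu\sigma)\Delta+\mu\Theta\ge0.$$

We first reduce to $\omega=\omega_J$. For $0.8\le\omega\le1$,
$$\partial_\omega\Delta=3\omega^2(1-X)+(2+4\omega)a^2-2\omega ab+2\omega\sigma\ge0,$$
$$\partial_\omega\Theta\ge-30|ab|-2a^2+X\sigma\eta,$$
where $\eta=(1-\sigma)(12\omega^2+12\omega-4)+\sigma(4\omega+4)\in[0,21\omega^2]$. As $\mu<0.13$,
$$3\omega^2(1-X)+\mu X\sigma\eta\ge3\omega^2(1-\max\{X,0\})\ge\tfrac32\omega^2(a^2+\sigma).$$
Therefore $\partial_\omega\Psi\ge5.9a^2-5.9|ab|+2.56b^2\ge0$.

Now let $\omega=\omega_J$. The decimal coefficients below are correct to one unit in the last place, and the stated bounds allow for this error. We have
$$\Psi=g_2a^2+g_1ab+g_0-X\big[g_3-0.7449(1-2\sigma)ab\big],$$
with
$$\begin{aligned}g_2&=2.9558-1.0842\sigma+1.8292\sigma^2,&g_1&=2.2177-0.1429\sigma-0.4014\sigma^2,\\g_0&=0.5403+0.1828\sigma-0.4681\sigma^2,&g_3&=0.5403-0.2272\sigma-0.2143\sigma^2>0.\end{aligned}$$
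This expression is affine in $X$, so it suffices to treat $X\le0$ and $X=X_0$.

**Case I: $-\sqrt{1-\sigma}\le X\le0$.** Since $0.745|a|\sqrt{1-\sigma}\le a^2/2+0.278(1-\sigma)$,
$$\Psi\ge p_2a^2+g_1ab+p_0,\qquad p_2=g_2-\tfrac12,\quad p_0=g_0-0.278(1-\sigma).$$
Here $p_2$ and $p_0$ are quadratics in $\sigma$. The function $b\mapsto bg_1(b^2)$ is concave on $[0,1]$ and increasing on $[0,0.97]$. Its tangent at $0.97$ shows that it stays below $1.68$. We obtain the following bounds.

| $\sigma$ | $p_2\ge$ | $p_0\ge$ | $\sigma g_1^2\le$ |
|---|---|---|---|
| $[0,\,0.5]$ | 2.29 | 0.26 | 2.10 |
| $[0.5,\,0.85]$ | 2.37 | 0.31 | 2.83 |
| $[0.85,\,1]$ | 2.85 | 0.25 | 2.83 |

In each row $\sigma g_1^2\le4p_2p_0$, so $\Psi\ge0$.

**Case II: $X=X_0$.** The polynomial $2\Psi$ in $(a,b)$ has no terms of degree less than two. Its quadratic part is
$$\omega s^2a^2+2(2-\omega^2+2\mu\omega s^2)ab+(\omega^2s-2+4\mu\omega s^2\nu)b^2.$$
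By the choice of $\mu$, by (4.7) and by $\pi(\omega_J)=0$, this is exactly $\omega s^2d^2$, where $d=a+\nu b$. Consequently,
$$\begin{aligned}\Psi={}&3.2259d^2-0.3725(1-2\sigma)a^3b\\&+\sigma\big[(1.7220\sigma-1.1978)a^2+(0.3436\sigma-2.0052)ab-(0.3673+0.1072\sigma)\sigma\big].\end{aligned}$$
Substitute $a=d-\nu b$ in the bracket, and use $a^3b=(ab-2\nu\sigma)d^2+3\nu^2\sigma bd-\nu^3\sigma^2$. This gives $\Psi=\alpha_2d^2-\alpha_1\sigma bd+\alpha_0\sigma^2$, where
$$\alpha_2=3.226-0.856\sigma+1.038\sigma^2-0.372(1-2\sigma)ab\ge2.6,$$
$$0<\alpha_1=1.141+0.767\sigma\le1.91,\qquad\alpha_0=0.337+0.026\sigma\ge0.36\sigma.$$
Since $1.91^2<4\cdot2.6\cdot0.36$, we have $\alpha_1^2\sigma^3\le4\alpha_2\alpha_0\sigma^2$. Hence $\Psi\ge0$. $\square$

**Theorem 4.3.** Let $\omega>0$. TSTMJ with $\Omega=\omega D$ converges to $z^*$ for every $H_+$-matrix of every order, every $q$ and all initial vectors if and only if $\omega\ge\omega_J$. In that case it converges linearly.

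**Proof.** Necessity is shown in Example 5.4. For $\omega\ge1$, Theorem 4.1 applies, so let $\omega_J\le\omega<1$.

Take $r\in(\varrho(A),1)$ and $W$ from Lemma 2.2 for the spectral norm. Put $T=cW^{-1}D^{-1}BW$, so that $\|T\|_2\le cr$. Replace $e^{(k)},f^{(k)},x^*$ by their products with $W^{-1}$. Eliminating the half step from (3.1) gives

$$e^{(k+1)}=T^2e^{(k)}+(T-\kappa I)\big(f^{(k)}+Tf^{(k-1)}\big),\qquad k\ge1.\tag{4.9}$$

Since $\Phi(\zeta,\kappa)=0$ and $0\le\kappa<c$, Lemma 4.2 and the maximum principle give

$$|\Phi(\zeta,p)-i\chi|<\sqrt{1+\chi^2}\qquad(|\zeta|=1,\ |p|<c).\tag{4.10}$$

By compactness and Lemma 2.4, there is $\vartheta<1$ with

$$\|\Phi(\zeta,T)-i\chi I\|_2\le\vartheta\sqrt{1+\chi^2}\qquad(|\zeta|=1).\tag{4.11}$$

Next consider (4.9) with $f=e$. Its characteristic roots solve
$$\lambda^2-(p^2+p-\kappa)\lambda-p(p-\kappa)=0,$$
where $p$ is an eigenvalue of $T$. For any $|p|<c$, a root with $|\lambda|=1$ would give $\Phi(1/\lambda,p)=1$, contrary to (4.10). At $p=0$ the roots are $0$ and $-\kappa$. By continuity, both roots lie in the open unit disc for all $|p|<c$.

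Fix $L\ge1$ and run (4.9) with $f^{(k)}$ replaced by $e^{(k)}$ for $k>L$. By the preceding paragraph, the modified sequences decay geometrically. Their generating functions $\hat e=\sum_{k\ge0}e^{(k)}\zeta^k$ and $\hat f=\sum_{k\ge0}f^{(k)}\zeta^k$ satisfy

$$\hat e=\Phi(\zeta,T)\hat f+\hat\xi,\qquad\|\hat\xi(\zeta)\|_2\le CE_0\qquad(|\zeta|=1).\tag{4.12}$$

Fix a component $j$. The functions $a^\pm(x)=x\pm(|x_j^*+x|-|x_j^*|)$ are nondecreasing and vanish at $0$. Hence $\Pi(x)=\int_0^xa^-\,da^+$ satisfies
$$\Pi\ge0,\qquad\Pi(x')-\Pi(x)\le a^-(x')\big(a^+(x')-a^+(x)\big).$$
Put $a_k^\pm=e_j^{(k)}\pm f_j^{(k)}$ and $a_{-1}^+=0$. Then $a_k^\pm=a^\pm(e_j^{(k)})$ for $0\le k\le L$, and $a_k^-=0$ for $k>L$. Since $a_k^-a_k^+\ge0$, telescoping gives
$$\sum_{k\ge0}a_k^-\big((1+\mu)a_k^+-\mu a_{k-1}^+\big)\ge\mu\,\Pi\big(e_j^{(L)}\big)\ge0.$$
Summing over $j$ and applying Parseval's identity, we obtain
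$$\int_{|\zeta|=1}\operatorname{Re}m\,\Big(\|\hat e-i\chi\hat f\|_2^2-(1+\chi^2)\|\hat f\|_2^2\Big)\,|d\zeta|\ge0.$$

Let $F$ be the norm of $\sqrt{1+\chi^2}\,\hat f$ in $L^2$ with the weight $\operatorname{Re}m\in[1,1+2\mu]$. The last inequality, (4.11) and (4.12) give $F\le\vartheta F+CE_0$. Thus the $L^2$ norms of $\hat f$ and $\hat e$ are at most $CE_0$, and Lemma 3.1 applies. $\square$

## 5. Examples

Four exact examples show that the thresholds cannot be lowered. In all of them $D=I$, $\Omega=\omega I$ with $0<\omega<1$, and $\gamma=2$. We prescribe $x^*\in\{-1,1\}^n$ and set
$$z^*=\tfrac12(|x^*|+x^*),\qquad q=\tfrac\omega2(|x^*|-x^*)-Az^*.$$

While $\|e^{(k)}\|_\infty<1$, we have $f_i^{(k)}=x_i^*e_i^{(k)}$, and (3.1) is linear. Every bounded solution of this linear recursion is therefore, after scaling, the error of an actual run. If $e_i^{(k)}\not\to0$ for some $i$ with $x_i^*=1$, then $z^{(k)}\not\to z^*$.

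In Examples 5.1–5.3, a number $\varrho\in(0,1)$ is given, and the method fails on a matrix with $\varrho(A)\le\varrho$.

**Example 5.1.** Let $\omega<\varrho$. Choose $\tau\ge0$ so large that $r=\omega+\omega^2/(1+\tau)\le\varrho$. Take
$$A=\begin{bmatrix}1&r\\r&1\end{bmatrix},\qquad M_1=I,\qquad M_2=(1+\tau)I,\qquad x^*=(1,1)^T.$$
Both splittings are $H$-compatible, and (3.1) is solved by
$$e^{(k)}=(-1)^k(1,1)^T,\qquad e^{(k+\frac12)}=\frac{1+\tau-\omega}{1+\tau+\omega}\,e^{(k)}.$$
Thus the factor $\varrho(A)$ in the last statement of Theorem 4.1 is optimal.

The next two examples use alternating sequences. On these, $S$ acts as $-1$, and (3.3) holds without remainder. All $\tau_i^{(l)}$ vanish, and (3.2) and (3.4) give
$$\begin{aligned}x_i^*=1:&\qquad f_i=-y_i,\quad v_i=2\omega y_i,\quad O_2=K(u_i,v_i)^T;\\x_i^*=-1:&\qquad f_i=y_i,\quad v_i=2y_i,\quad O_1=(-v_i,v_i)^T.\end{aligned}$$
In both cases every pair $(u_i,v_i)$ comes from a unique $(h_i,y_i)$.

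**Example 5.2.** Suppose that $\varrho g\ge1$. Take $A$ and $x^*$ as in Example 5.1, now with $r=1/g$, $M_1=I$ and $M_2=A$. Then (3.3) becomes
$$(u_1,v_1)^T=-rK(u_2,v_2)^T,\qquad(u_2,v_2)^T=-rK(u_1,v_1)^T.$$
Both equations hold when both pairs equal an eigenvector of $K$ for $-g$. Its second entry is nonzero, so the method fails.

**Example 5.3.** Consider TSTMGS with $n$ even and $x^*=(-1,1,\dots,1)^T$. Let the only nonzero entries of $B$ be $b_{i,i+1}=r$ for $i<n$ and $b_{n1}=-r$, so that $\varrho(A)=r$. Then (3.3) becomes
$$(u_i,v_i)^T=rK(u_{i+1},v_{i+1})^T\quad(i<n),\qquad(u_n,v_n)=rv_1(1,-1).$$
Since $K(1,-1)^T=(0,1/\omega)^T$, there is a solution with $v_n\ne0$ when
$$r=r_n:=\big(\omega/(K^{n-2})_{22}\big)^{1/n}.$$
Here $r_2=\sqrt\omega$, and the spectral decomposition of $K$ gives $r_n\to1/g$. So TSTMGS fails on some matrix with $\varrho(A)\le\varrho$ whenever $\omega\le\varrho^2$ or $\varrho g>1$.

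By (4.2), Examples 5.2 and 5.3 show that the conclusion of Theorem 4.2 fails on the class $\varrho(A)\le\varrho$ for every $\omega\le\omega_*(\varrho)$. For $\omega<\omega_*(\varrho)$, it already fails for TSTMGS.

**Example 5.4.** Consider TSTMJ with $\omega<\omega_J$, so that $\pi(\omega)<0$. We have $\Phi(1,c)=1$, and at this point
$$\frac{\partial\log\Phi}{\partial\log p}=\frac{2c}{1-c}>0,\qquad\frac{\partial\log\Phi}{\partial\log\zeta}=\frac{1+c-c^2}{1-c^2}.$$
By the implicit function theorem, $\Phi(e^{2i\psi},p)=1$ has a solution $p(\psi)$ near $c$, with
$$\log\big(p(\psi)/c\big)=-i(1+\nu)\psi+\ell\psi^2+O(\psi^3).$$
The number $\ell$ is real, because $\Phi$ has real coefficients. It follows that
$$\log\big|\Phi\big(e^{2i\psi},ce^{-i(1+\nu)\psi}\big)\big|=-\frac{2c}{1-c}\,\ell\psi^2+O(\psi^3).$$

This point corresponds to $\phi=-\nu\psi$ in (4.8). There, (4.7) gives $2\Delta=\omega\pi(\omega)\psi^2/s+O(\psi^4)$. Comparing the two expansions shows that $\ell<0$, so $|p(\psi)|<c$ for small $\psi\ne0$.

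Choose such a $\psi$ for which $p(\psi)/|p(\psi)|$ is an $n$th root of unity for some $n\ge2$. This is possible because $\arg p(\psi)$ has nonzero derivative at $0$. Let $B$ be $|p(\psi)|/c$ times the cyclic permutation matrix of order $n$.

Then $A=I-B$ is an $H_+$-matrix, and $cB$ has an eigenvector $\xi$ with eigenvalue $p(\psi)$. For $x^*=(1,\dots,1)^T$, the sequence $e^{(k)}=\operatorname{Re}(e^{-2ik\psi}\xi)$ solves (4.9) with $T=cB$ and $f=e$. It is bounded and does not tend to zero. This proves the necessity part of Theorem 4.3.

**Remark 5.1.** The related methods cannot pass the bound $\omega>\varrho$ in general. Take $A$ from Example 5.1 with $r=\omega$, use the Jacobi splitting, and let $e$ be a small multiple of $(1,1)^T$.

- For $x^*=(1,1)^T$, the method of [1] sends the error $e$ to $-e$. Hence $x^*+e$ is a spurious fixed point of the two-step method [15] and of TM II, as given by [2, (4.18)].
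- For $x^*=-(1,1)^T$, the two-sweep method [12] has the nonconvergent orbit $x^{(k)}=x^*+(-1)^ke$.

TSTMJ converges on both problems. For these splittings, this gives a rigorous counterpart to the wider convergence region of TSTM observed numerically in [2].

## 6. Conclusions

For $H_+$-matrices and $H$-compatible splittings, the hypothesis $\Omega\ge D$ of [2, Theorem 4.1] can be replaced by $\Omega\ge\varrho D$. When both splittings preserve the diagonal, the threshold drops to $\omega_*(\varrho)$, and the Gauss–Seidel version attains it. For $\Omega=D/2$, for instance, the admissible range grows from $\varrho<1/2$ to $\varrho<(\sqrt{13}-1)/4\approx0.651$. For the Jacobi version with $\Omega=\omega D$, the best constant valid for all $H_+$-matrices is $\omega_J=0.81448\ldots$.

All three thresholds are worst-case statements, and a particular problem may allow smaller parameters. Splittings that are not $H$-compatible, including overrelaxed ones, are not covered.
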